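# $(L_r,L_r,1)$-DECOMPOSITIONS, UNIVERSAL MIXING MATRICES, AND THE SENSOR COST OF SHARED POLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Govindarajan, Epperly, and De Lathauwer showed that $K\ge 2m$ sensors determine an $(L_r,L_r,1)$-decomposition in which each pole is shared by at most $m$ of the $R$ terms, under Kruskal rank, non-degeneracy, and richness conditions and within a restricted class of competitors. We show that passing to classical rank-profile uniqueness has a cost exponential in $m$. For $m\ge200$, large $R$, and $2m\le K\le\frac14 3^{m/400}\log_2R$, there are sharing patterns, with exponentially many poles in $K$, whose generic instances satisfy all of their conditions and yet admit a decomposition with every rank smaller. One mixing matrix of full Kruskal rank serves all of these instances. It is built from two-server private information retrieval. In contrast, $36m^2\ln R$ generic sensors suffice if the mixing matrix is known, or if every term has sufficiently many unshared poles. For fixed $m\ge2$, the order $\log R$ is optimal in both cases. No Hankel structure is imposed on competing decompositions.

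**Key words.** tensor decompositions, blind source separation, sparse component analysis, matching vectors, noncommutative rank

**AMS subject classifications.** 15A69, 15A23, 94A12

## 1. Introduction.

An $(L_r,L_r,1)$-decomposition writes a tensor $\mathcal T\in\mathbb C^{I\times J\times K}$ as

$$
\mathcal T=\sum_{r=1}^R H_r\otimes\boldsymbol m_r,\qquad \operatorname{rank}H_r=L_r>0,\quad \boldsymbol m_r\ne0. \tag{1.1}
$$

In blind source separation (BSS), $M=[\boldsymbol m_1\ \cdots\ \boldsymbol m_R]$ mixes $R$ sources onto $K$ sensors, and $H_r$ is the Hankel matrix of a source with $L_r$ poles [5]. The sources are found by fitting (1.1) with the ranks as constraints. This procedure relies on *rank-profile uniqueness*: no other decomposition should have the same or smaller ranks.

Common poles make the terms overlap. Govindarajan, Epperly, and De Lathauwer [14] describe the overlap by a *dictionary representation* $(A,B,M,\Xi)$, in which

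$$
H_r=\sum_{n=1}^N\xi_{rn}\boldsymbol a_n\boldsymbol b_n^\top,\qquad\text{so that}\qquad \mathcal T=[\![A,B,M\Xi]\!]. \tag{1.2}
$$

If each column of $\Xi$ has at most $m$ nonzero entries, their uniqueness theorem needs only $2m$ sensors, however large $R$ is. It excludes competitors of every rank profile, but only those with a representation of the same kind. In particular, the first two factors of a competitor must have full column rank.

An unconstrained fit of (1.1) does not enforce that restriction. We therefore ask how many sensors are needed to obtain rank-profile uniqueness from the same hypotheses. Sparse recovery suggests $O(m)$ or $O(m\log R)$. We show that no bound of the form $\operatorname{poly}(m)\log R$ suffices, even generically.

### 1.1. Contributions.

The obstruction is a *universal mixing matrix*: a single matrix over which every tensor of rank $N$ has a decomposition of small total rank. Expanding the columns of a generic third factor one at a time costs $K$ per column. Treating many columns together turns out to be far cheaper.

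The main results are the following.

1. A construction of universal mixing matrices of full Kruskal rank from linear decoding systems on finite abelian groups (Theorem 2.6).
2. Lower bounds on the number of sensors (Theorem 3.2). For regular sharing patterns with sufficiently many poles, and for large $m$, rank-profile uniqueness fails for all $K\ge 2m$ up to:
   - $2^{\Omega(m)}\log R$, when $R$ is at least doubly exponential in $m$;
   - $m^{\Omega(\log m/\log\log m)}$, when $R\ge2^m$;
   - $m^{2-\varepsilon}$, when $R$ exceeds a suitable power of $m$.
3. A coherence condition under which (1.2), with $A$ and $B$ of full column rank, uniquely minimizes the total rank for a known $M$, and also for an unknown $M$ if there are enough unshared poles (Theorem 2.9). In these settings $36m^2\ln R$ generic sensors suffice (Corollary 3.5), and the dependence on $R$ is optimal (Proposition 3.6).

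Together, items 2 and 3 show that the exponential cost comes from identifying $M$.

### 1.2. Related work.

Conditions for rank-profile uniqueness appear in [4, 5, 6]. The criterion of [5] permits common poles when $M$ has full column rank. The generic results of [6] permit $R>K$, but draw the factors of different terms independently, which excludes common poles. We are not aware of a published lower bound for the instances of [14] that is superlinear in $m$.

Our tools come from other areas. The decoding systems of section 2.3 are linear two-server private information retrieval schemes over $\mathbb C$, modeled on those of Woodruff and Yekhanin [17] and Dvir and Gopi [9]. The set system behind them is due to Frankl and Wilson [12]. Hrubeš [15] combined parity with low-rank complex matrices in a similar way to construct sum-of-squares formulas. Lemma 2.2 is a standard interpolation identity, used here in the manner of packed secret sharing [13]. The new step is the passage from a decoding system to a decomposition of an arbitrary tensor.

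On the positive side, Lemma 2.8 is a matrix version of the coherence bound on the spark [7]. Its proof uses Forster's scaling [10] for subspaces (see also [3]), following the use of scaling for rank bounds in [2, 8]. Coherence conditions for the canonical polyadic decomposition were given by Lim and Comon [16].

### 1.3. Outline.

Section 2 constructs universal mixing matrices and proves the coherence condition. Section 3 derives the bounds on the number of sensors, and section 4 concludes. Appendix A contains two supporting results.

**Notation.** We write $[\![A,B,C]\!]=\sum_n\boldsymbol a_n\otimes\boldsymbol b_n\otimes\boldsymbol c_n$. The Kruskal rank $\operatorname{k-rank}M$ is the largest $j$ such that any $j$ columns of $M$ are independent. The number of nonzero entries is $\operatorname{nnz}(\cdot)$, the $k$th unit vector is $\boldsymbol e_k$, and matrices carry the Frobenius inner product and norm. The *total rank* of (1.1) is $\sum_rL_r$. A property is *generic* if it holds outside a proper algebraic subset.

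## 2. Limits on the uniqueness of $(L_r,L_r,1)$-decompositions.

### 2.1. Two notions of uniqueness.

**Definition 2.1** (rank-profile uniqueness). *The decomposition (1.1) is* rank-profile unique *if every decomposition $\mathcal T=\sum_{r=1}^RH'_r\otimes\boldsymbol m'_r$ with $\operatorname{rank}H'_r\le L_r$ for all $r$ has the same terms, up to order.*

The notion used in [14] refers instead to four properties of a representation (1.2).

- (P1) $A$ and $B$ have full column rank.
- (P2) $\operatorname{k-rank}M\ge2m$.
- (P3) No row of $\Xi$ is zero, and each column has between $1$ and $m$ nonzero entries.
- (P4) For $1\le j\le m$, if $j+1$ columns of $\Xi$ meet more than $j$ rows and have Kruskal rank at least $j$, then their images under $M$ are independent.

Under (P1) we have $L_r=\operatorname{nnz}\Xi(r,:)$. Call a column of $\Xi$ *private to row $r$* if its only nonzero entry lies in that row. Suppose that (P1)–(P4) hold and that each row has two private columns, which implies the richness condition of [14]. Then no other decomposition of $\mathcal T$ has a representation satisfying (P1)–(P4) [14, Theorem 2.18 and Remark 3.5].

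### 2.2. The multiplication tensor.

A *restriction* of a tensor with frontal slices $S_1,\dots,S_K$ is a tensor with slices $PS_1Q,\dots,PS_KQ$. A decomposition $\sum_rZ_r\otimes\boldsymbol m_r$ passes to the restriction as $\sum_rPZ_rQ\otimes\boldsymbol m_r$. The mixing matrix is unchanged and no rank increases.

There are $d_\delta=\binom{K-1+\delta}{\delta}$ monomials of degree $\delta$ in $K$ variables. Index them by their exponent vectors, and define $\mathcal S_\delta\in\mathbb C^{d_{\delta+1}\times d_\delta\times K}$ by

$$
\mathcal S_\delta(\beta,\alpha,:)=
\begin{cases}\boldsymbol e_k&\text{if }\beta=\alpha+\boldsymbol e_k,\\ 0&\text{if }\beta-\alpha\text{ is not a unit vector.}\end{cases} \tag{2.1}
$$

Its $k$th slice $S_k$ represents multiplication by the $k$th variable.

**Lemma 2.2.**

1. *For generic $C\in\mathbb C^{K\times d_\delta}$, every tensor $[\![A,B,C]\!]$ is a restriction of $\mathcal S_\delta$.*
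2. *Every tensor with $K$ slices and rank at most $d_\delta$ is a sum of two restrictions of $\mathcal S_\delta$.*
3. *For generic $C\in\mathbb C^{K\times d_{\delta+1}}$, we have $\mathcal S_\delta=[\![U,V,C]\!]$ for some $U,V$.*

*Proof.* Let $W_\delta(C)$ have entries $\boldsymbol c_n^\alpha$, with rows indexed by $n$ and columns by the exponents $\alpha$ of degree $\delta$. Then

$$
W_{\delta+1}(C)\,S_k=\operatorname{diag}(C(k,:))\,W_\delta(C).
$$

Monomials are linearly independent functions, so a square matrix $W_j(C)$ is generically invertible. Inverting $W_\delta(C)$ gives (1), and inverting $W_{\delta+1}(C)$ gives (3). For (2), write $C=(C-C')+C'$ with $C'$ generic and apply (1) to both summands. ∎

It is therefore enough to decompose the single tensor $\mathcal S_\delta$ cheaply.

### 2.3. Decoding systems.

**Definition 2.3** (decoding system). *A $(K,t)$-decoding system on a finite abelian group $G$ consists of elements $h_1,\dots,h_K\in G$ and subspaces $\mathscr X_a\subseteq\mathbb C^K$, $a\in G$, of dimension at most $t$, such that*

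$$
\boldsymbol e_k\in\mathscr X_a+\mathscr X_{a+h_k}\qquad\text{for all }a\in G,\ 1\le k\le K. \tag{2.2}
$$

Deleting coordinates turns a $(K,t)$-decoding system into a $(K',t)$-decoding system for any $K'\le K$.

**Example 2.4.** Let $G=\mathbb F_2^K$, let $h_k$ be the $k$th unit vector, and let $\mathscr X_a$ be spanned by $((-1)^{a_1},\dots,(-1)^{a_K})$. The sign vectors of $a$ and $a+h_k$ differ only in position $k$. This is a $(K,1)$-decoding system with $K=\log_2\#G$.

For larger $t$, the ratio $K/\log_2\#G$ can be exponential in $t$. This will follow from the next construction.

**Lemma 2.5.** *Let $q\ge1$ be a power of two, and let $b,s\ge1$ and $v\ge bq-1$ be integers. There is a $(K,t)$-decoding system on a group of order $2^n$, where*

$$
K=s\binom v{bq-1},\qquad n=s\binom v{q-1},\qquad t=\binom v{b-1}.
$$

*Proof.* Put $w=bq-1$. Index the coordinates of $\mathbb C^K$ by pairs $(i,S)$, where $1\le i\le s$ and $S$ is a $w$-subset of $\{1,\dots,v\}$. Index the coordinates of $G=\mathbb F_2^n$ by pairs $(i,U)$, where $U$ is a $(q-1)$-subset. Let $h_{(i,S)}$ be the indicator vector of $\{(i,U):U\subseteq S\}$, and put $\chi_k(a)=(-1)^{\langle h_k,a\rangle}$.

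By Lucas' theorem, $\binom x{q-1}$ is odd exactly when $x\equiv-1\pmod q$. Hence

$$
\chi_{(i,S)}(h_{(i',S')})=-1\iff i=i'\ \text{ and }\ \#(S\cap S')\in\{q-1,2q-1,\dots,bq-1\}. \tag{2.3}
$$

For a set $V$, let $\boldsymbol p_V(i,S)$ be $1$ if $V\subseteq S$ and $0$ otherwise. Let $\mathscr X_0$ be the span of the $t$ vectors $\boldsymbol p_V$ with $\#V=b-1$, and set

$$
\mathscr X_a=\operatorname{diag}(\chi_k(a))_k\,\mathscr X_0 .
$$

If $\#V=j<b-1$, the sum of $\boldsymbol p_{V'}$ over the $(b-1)$-sets $V'\supseteq V$ is $\binom{w-j}{b-1-j}\boldsymbol p_V$, so $\boldsymbol p_V\in\mathscr X_0$ too. Thus $\mathscr X_0$ contains every polynomial of degree at most $b-1$ in the indicator vector of $S$.

Fix $k'=(i',S')$. The vector

$$
\boldsymbol f(i,S)=\prod_{j=1}^{b-1}\bigl(\#(S\cap S')-(jq-1)\bigr)
$$

lies in $\mathscr X_0$. Therefore $\mathscr X_a+\mathscr X_{a+h_{k'}}$ contains the vector with entries

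$$
\bigl(\chi_k(a)-\chi_k(a+h_{k'})\bigr)\boldsymbol f(k)=\chi_k(a)\bigl(1-\chi_k(h_{k'})\bigr)\boldsymbol f(k).
$$

By (2.3), the entry at $k=(i,S)$ is nonzero exactly when $i=i'$ and $\#(S\cap S')=w$, that is, when $k=k'$. This proves (2.2). ∎

### 2.4. The universality result.

**Theorem 2.6.** *Suppose that a $(K,t)$-decoding system on $G$ exists, with $K\ge2$, and let $R\ge3Kt\,\#G$. There is a matrix $M^\star\in\mathbb C^{K\times R}$ of Kruskal rank $K$ with the following property. For all $I,J,N$, every tensor $\mathcal T\in\mathbb C^{I\times J\times K}$ of rank at most $N$ has a decomposition*

$$
\mathcal T=\sum_{r=1}^RH_r^\star\otimes\boldsymbol m_r^\star,\qquad 1\le\operatorname{rank}H_r^\star\le\frac{24\,tN}{R}+4^K. \tag{2.4}
$$

*Proof.* Take $\delta=K-2$ and put $d=d_\delta=\binom{2K-3}{K-2}$. Then $d_{\delta+1}=2d$ and $d\le4^{K-2}$. Choose vectors $\boldsymbol x_{a,1},\dots,\boldsymbol x_{a,t}$ spanning each $\mathscr X_a$.

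*Step 1: decomposing $\mathcal S_\delta$.* Fix $g\in G$, and give an exponent vector $\alpha$ the label

$$
\lambda_g(\alpha)=g+\sum_k\alpha_kh_k\in G.
$$

This labels all rows and columns of $\mathcal S_\delta$. Since $\lambda_g(\alpha+\boldsymbol e_k)=\lambda_g(\alpha)+h_k$, equations (2.1) and (2.2) give

$$
\mathcal S_\delta(\beta,\alpha,:)\in\mathscr X_{\lambda_g(\alpha)}+\mathscr X_{\lambda_g(\beta)}\qquad\text{for all }\alpha,\beta.
$$

Expand each fiber in the chosen spanning vectors of these two subspaces. Collecting coefficients yields

$$
\mathcal S_\delta=\sum_{a\in G}\sum_{i=1}^tZ^g_{a,i}\otimes\boldsymbol x_{a,i}, \tag{2.5}
$$

where every nonzero entry of $Z^g_{a,i}$ lies in a row or a column labeled $a$. The rank of $Z^g_{a,i}$ is at most the number of such rows and columns. Each of the $2d$ rows and $d$ columns has label $a$ for exactly one $g$. Hence

$$
\sum_{g\in G}\operatorname{rank}Z^g_{a,i}\le3d\qquad\text{for all }a,i. \tag{2.6}
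$$

*Step 2: decomposing $\mathcal T$.* A tensor of rank at most $d\,\#G$ is a sum of tensors $\mathcal T_g$, $g\in G$, each of rank at most $d$. By Lemma 2.2(2), $\mathcal T_g$ is a sum of two restrictions of $\mathcal S_\delta$. Decompose both by (2.5), using the same index $g$. By (2.6), the resulting coefficient of $\boldsymbol x_{a,i}$ in $\sum_g\mathcal T_g$ has rank at most $6d$.

Splitting $\mathcal T$ into $\lceil N/(d\,\#G)\rceil$ such tensors gives

$$
\mathcal T=\sum_{a,i}F_{a,i}\otimes\boldsymbol x_{a,i},\qquad \operatorname{rank}F_{a,i}\le\rho:=\frac{6N}{\#G}+6d. \tag{2.7}
$$

*Step 3: obtaining $R$ columns and full Kruskal rank.* Put

$$
y=\frac{R}{t\,\#G},\qquad u=\lfloor y\rfloor,\qquad \kappa=\Bigl\lfloor\frac{u-K+1}2\Bigr\rfloor .
$$

Since $y\ge3K\ge2K+2$, we have $\kappa\ge(y-1-K)/2\ge y/4$. Let $\omega$ be a primitive $u$th root of unity. For $0\le j<u$, define a rank-one matrix and a vector by

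$$
D_j=\frac1u\bigl(\omega^{j(p-p')}\bigr)_{0\le p,p'<\kappa},\qquad
\boldsymbol w_j=\bigl(\omega^{j\kappa},\dots,\omega^{j(\kappa+K-1)}\bigr)^\top .
$$

Then $\sum_jD_j=I_\kappa$. Also $\sum_jD_j\otimes\boldsymbol w_j=0$, because all exponents $p-p'+\kappa+k$ with $0\le k<K$ lie between $1$ and $u-1$. For any matrices $\Omega_{a,i}\in\mathbb C^{K\times K}$ it follows that

$$
I_\kappa\otimes\boldsymbol x_{a,i}=\sum_{j=0}^{u-1}D_j\otimes(\boldsymbol x_{a,i}+\Omega_{a,i}\boldsymbol w_j). \tag{2.8}
$$

Choose the $\Omega_{a,i}$ generically. Let $M^\star$ consist of the vectors $\boldsymbol x_{a,i}+\Omega_{a,i}\boldsymbol w_j$, padded to $R$ columns with generic vectors. Any $K$ of the $\boldsymbol w_j$ are independent, so any $K$ columns of $M^\star$ take arbitrary values as these choices vary. Hence $\operatorname{k-rank}M^\star=K$. None of the choices depends on $\mathcal T$.

The term $F_{a,i}\otimes\boldsymbol x_{a,i}$ is a sum of $\lceil\rho/\kappa\rceil$ restrictions of $I_\kappa\otimes\boldsymbol x_{a,i}$. Substituting (2.8) into (2.7) gives a decomposition over $M^\star$ whose ranks are at most

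$$
\lceil\rho/\kappa\rceil\le 24tN/R+6d+1.
$$

Some coefficients may be zero. Since $R>K=\operatorname{k-rank}M^\star$, there is a vector $\boldsymbol\theta\in\ker M^\star$ with no zero entry. Add $\theta_rE$ to the $r$th coefficient, where $E$ is a generic rank-one matrix. The sum is unchanged and every coefficient becomes nonzero. As $6d+2\le4^K$, we obtain (2.4). ∎

*Remark 2.7.* A generic vector is not a combination of fewer than $K$ columns of $M^\star$. For generic $C$ and $A,B$ of full column rank, factoring $C=M^\star\Xi$ therefore gives $[\![A,B,C]\!]$ a total rank of at least $KN$. The total rank in (2.4) is at most $(24t+o(1))N$ as $N\to\infty$.

### 2.5. Uniqueness from coherence.

We now show that such savings are impossible for sparse $\Xi$ when the columns of the mixing matrix are well separated. The *coherence* of a matrix $M$ with nonzero columns is

$$
\max_{r\ne s}\frac{|\boldsymbol m_r^*\boldsymbol m_s|}{\|\boldsymbol m_r\|\,\|\boldsymbol m_s\|}.
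$$

For a tuple $\Delta=(\Delta_1,\dots,\Delta_R)$ of $I\times J$ matrices, define the *noncommutative rank*

$$
\operatorname{ncrank}\Delta=\min\{\operatorname{codim}\mathscr E+\operatorname{codim}\mathscr F\},
$$

where the minimum runs over subspaces such that $\boldsymbol x^\top\Delta_r\boldsymbol y=0$ for all $\boldsymbol x\in\mathscr E$, $\boldsymbol y\in\mathscr F$, and $r$. By a theorem of Fortin and Reutenauer [11], this number is the rank of $\sum_rz_r\Delta_r$ over the free skew field in $z_1,\dots,z_R$. We need one consequence: if $\operatorname{ncrank}\Delta\ge a$, then the tuple restricted to some $a$ columns has noncommutative rank $a$.

**Lemma 2.8.** *Let $M$ have coherence at most $\gamma>0$. If $\sum_r\Delta_r\otimes\boldsymbol m_r=0$, then*

$$
\sum_r\operatorname{rank}\Delta_r\ge(1+1/\gamma)\operatorname{ncrank}\Delta .
$$

*Proof.* Put $\sigma=1+1/\gamma$ and rescale so that $\|\boldsymbol m_r\|=1$. We use induction on $\sum_r\operatorname{rank}\Delta_r$. The case $\Delta=0$ is trivial, so let $\Delta\neq 0$.

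Suppose that a subspace $\mathscr Z\ne0$ satisfies

$$
\sum_r\dim(\mathscr Z\cap\operatorname{Im}\Delta_r)\ge\sigma\dim\mathscr Z .
$$

Multiply every $\Delta_r$ on the left by a projector with kernel $\mathscr Z$. The relation is preserved. The sum of the ranks drops by at least $\sigma\dim\mathscr Z$, and the noncommutative rank by at most $\dim\mathscr Z$. The induction hypothesis then gives the claim. The same argument applies to the spaces $\operatorname{Im}\Delta_r^*$.

It remains to show that such a subspace exists on at least one side. Suppose not. By Lemma A.1, after replacing $\Delta_r$ with $G_1\Delta_rG_2^*$ for suitable invertible $G_1,G_2$, we have

$$
\sum_rP_r\prec\sigma I,\qquad\sum_rQ_r\prec\sigma I,
$$

where $P_r$ and $Q_r$ project orthogonally onto $\operatorname{Im}\Delta_r$ and $\operatorname{Im}\Delta_r^*$. Now

$$
|\langle\Delta_r,\Delta_s\rangle|=|\langle P_s\Delta_r,\Delta_sQ_r\rangle|\le\tfrac12\bigl(\|P_s\Delta_r\|^2+\|\Delta_sQ_r\|^2\bigr).
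$$

Summing over $r\neq s$ gives $\sum_{r\ne s}|\langle\Delta_r,\Delta_s\rangle|<(\sigma-1)\sum_r\|\Delta_r\|^2$. Since $\gamma(\sigma-1)=1$,

$$
0=\Bigl\|\sum_r\Delta_r\otimes\boldsymbol m_r\Bigr\|^2\ge\sum_r\|\Delta_r\|^2-\gamma\sum_{r\ne s}|\langle\Delta_r,\Delta_s\rangle|>0,
$$

a contradiction. ∎

**Theorem 2.9.** *Let $(A,B,M,\Xi)$ satisfy (P1) and (P3), and let $M$ have coherence at most $1/(3m)$.*

1. *If $\mathcal T=\sum_rH'_r\otimes\boldsymbol m_r$ and $\sum_r\operatorname{rank}H'_r\le\sum_rL_r$, then $H'_r=H_r$ for all $r$.*
2. *Suppose also that each row of $\Xi$ has more than $\operatorname{nnz}\Xi-N$ private columns. Then (1.1) is the only decomposition of $\mathcal T$, over any mixing matrix, with at most $R$ terms and total rank at most $\sum_rL_r$. In particular, it is rank-profile unique.*

*Proof.* (1) Change bases so that $A$ and $B$ consist of the first $N$ unit vectors. Each $H_r$ is then diagonal, and each diagonal position is used by at most $m$ of these matrices.

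Suppose that the tuple $\Delta_r=H'_r-H_r$ is nonzero, and let $\nu=\operatorname{ncrank}\Delta\ge1$. There are full-rank matrices $X\in\mathbb C^{(I-a)\times I}$ and $Y\in\mathbb C^{J\times(J-b)}$ with $a+b=\nu$ and $X\Delta_rY=0$ for all $r$. We may assume that $I-a$ columns of $X$ form an identity matrix, and likewise $J-b$ rows of $Y$. Put

$$
\Lambda=\sum_r\operatorname{rank}(XH_rY)=\sum_r\operatorname{rank}(XH'_rY).
$$

We use Frobenius' inequality

$$
\operatorname{rank}(XH)+\operatorname{rank}(HY)\le\operatorname{rank}H+\operatorname{rank}(XHY). \tag{2.9}
$$

The identity submatrices give $\sum_r\operatorname{rank}(XH_r)\ge\sum_rL_r-ma$ and $\sum_r\operatorname{rank}(H_rY)\ge\sum_rL_r-mb$. By (2.9),

$$
\Lambda\ge\sum_rL_r-m\nu. \tag{2.10}
$$

The tuple $(\Delta_rY)_r$ has noncommutative rank at least $a$, since otherwise $\operatorname{ncrank}\Delta<a+b$. Choose a matrix $Y_0$ consisting of $a$ columns of $Y$ such that $(\Delta_rY_0)_r$ has noncommutative rank $a$. This matrix has at most $a+b=\nu$ nonzero rows. Lemma 2.8 and the sparsity of the $H_r$ give

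$$
\sum_r\operatorname{rank}(\Delta_rY_0)\ge(3m+1)a,\qquad\sum_r\operatorname{rank}(H_rY_0)\le m\nu .
$$

On $\ker(H_rY_0)$ the maps $H'_rY_0$ and $\Delta_rY_0$ agree. The image of this kernel therefore lies in $\operatorname{Im}(H'_rY)\cap\ker X$, and it has dimension at least $\operatorname{rank}(\Delta_rY_0)-\operatorname{rank}(H_rY_0)$. Consequently,

$$
\sum_r\operatorname{rank}(H'_rY)\ge\Lambda+(3m+1)a-m\nu .
$$

By symmetry, $\sum_r\operatorname{rank}(XH'_r)\ge\Lambda+(3m+1)b-m\nu$. Applying (2.9) to each $H'_r$ and using (2.10), we find

$$
\sum_r\operatorname{rank}H'_r\ge\Lambda+(m+1)\nu\ge\sum_rL_r+\nu .
$$

This contradicts the assumption on the total rank.

(2) Let $\mathcal T=\sum_sH'_s\otimes\boldsymbol m'_s$ have at most $R$ terms and total rank $N'\le\operatorname{nnz}\Xi$. Concatenate rank factorizations $H'_s=U_sV_s^\top$ into matrices $U,V$ with $N'$ columns.

No column of $M\Xi$ is zero, since deleting that column of $\Xi$ would contradict (1). The first two unfoldings of $\mathcal T$ thus have rank $N$, so $U$ and $V$ have rank at least $N$.

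Suppose that some $\boldsymbol m_r$ is proportional to none of the $\boldsymbol m'_s$. Choose $\boldsymbol x$ with $\boldsymbol x^\top\boldsymbol m_r=0$ and $\boldsymbol x^\top\boldsymbol m'_s\ne0$ for all $s$. Then

$$
\sum_kx_k\mathcal T(:,:,k)=A\operatorname{diag}(\boldsymbol x^\top M\Xi)B^\top=UDV^\top
$$

with $D$ invertible. The private columns of row $r$ make the rank of the middle expression smaller than $2N-\operatorname{nnz}\Xi$. By Sylvester's inequality, the last expression has rank at least $2N-N'$. This is a contradiction.

The $R$ pairwise nonproportional columns of $M$ therefore all occur among the $\boldsymbol m'_s$, up to scaling, and exhaust them. Part (1) now applies. ∎

## 3. Implications for the blind source separation problem.

### 3.1. Problem formulation.

Let $z_1,\dots,z_N$ be distinct poles. The sources $s_r(\tau)=\sum_n\xi_{rn}z_n^\tau$ are observed through $y_k=\sum_rm_{kr}s_r$ at times $0\le\tau<T$. Stacking almost-square Hankel matrices of the $y_k$ produces the tensor (1.2) with Vandermonde factors $A,B$ [5, 14]. Property (P1) holds whenever $T\ge2N$. The results below hold for all $A,B$ satisfying (P1), so they do not depend on the locations of the poles or on further samples.

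**Definition 3.1** (regular pattern). *A sparsity pattern for $\Xi$ is $(m,\ell)$-regular if each source has two private poles and $m\ell$ further poles, each of which belongs to exactly $m$ sources.*

For such a pattern, $N=R(\ell+2)$ and $L_r=m\ell+2$. Regular patterns exist for all $\ell$ and all $R\ge m\ge2$: assign $\ell$ poles to each of the $R$ cyclic intervals of $m$ sources.

### 3.2. How many sensors are necessary?

**Theorem 3.2.** *There are constants $c,m_0>0$, and for each $\varepsilon\in(0,1)$ constants $C_\varepsilon,m_\varepsilon$, for which the following holds. Let $K\ge2m$, and assume one of these conditions:*

- *(a) $m\ge200$, $\ \log_2R\ge2^{m/25}$, and $K\le\frac14\,3^{m/400}\log_2R$;*
- *(b) $m\ge m_0$, $\ R\ge2^m$, and $K\le m^{c\log m/\log\log m}$;*
- *(c) $m\ge m_\varepsilon$, $\ R\ge m^{C_\varepsilon}$, and $K\le m^{2-\varepsilon}$.*

*Then there is a matrix $M^\star\in\mathbb C^{K\times R}$ of Kruskal rank $K$ with the following property. Take any $(m,\ell)$-regular pattern with $\ell\ge4^K+48$, a generic pair $(M,\Xi)$ with that pattern, and any $A,B$ of full column rank. Then:*

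1. *$(A,B,M,\Xi)$ satisfies (P1)–(P4) and the richness condition, so it is unique in the sense of [14];*
2. *the same tensor has a decomposition $\sum_{r=1}^RH_r^\star\otimes\boldsymbol m_r^\star$ with $1\le\operatorname{rank}H_r^\star<L_r$ for every $r$;*
3. *no column of $M^\star$ is proportional to a column of $M$.*

*Remark 3.3.* Concatenating rank factorizations of the $H_r^\star$ gives a dictionary representation with one nonzero entry in each column of its encoding matrix. Since $\operatorname{k-rank}M^\star=K\ge2m$, this representation satisfies (P2)–(P4). Only (P1) excludes it. In the ranges (a)–(c), the requirement (P1) on competitors thus cannot be replaced by a bound on their rank profile.

*Remark 3.4.* The matrices $H_r^\star$ are not required to be Hankel. Theorem 3.2 concerns separation by an unconstrained $(L_r,L_r,1)$-decomposition and does not contradict the recovery result [14, Theorem 3.4]. It shows that an exact unconstrained fit, supplied with the correct number of sources and the correct rank bounds, can get every mixing vector wrong.

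*Proof of Theorem 3.2.* We first find in each case a $(K',t)$-decoding system on a group of order $2^n$ with

$$
K'\ge K,\qquad25t\le m,\qquad3K't\,2^n\le R. \tag{3.1}
$$

All three systems come from Lemma 2.5.

(a) Let $q$ be the largest power of two with $200q\le m$, so that $q>m/400$. Take $b=2$ and $v=8q$, which gives $t=8q\le m/25$. Write $K_1=\binom{8q}{2q-1}$ and $n_1=\binom{8q}{q-1}$. Then

$$
\frac{K_1}{n_1}=\prod_{j=q}^{2q-1}\frac{8q-j+1}{j}\ge3^q .
$$

Put $x=\log_2R$. Since $x\ge2^{8q}\ge2n_1$, the integer $s=\lfloor x/(2n_1)\rfloor$ satisfies $s\ge x/(4n_1)$. Hence

$$
K'=sK_1\ge\tfrac143^qx\ge K,\qquad2^n=2^{sn_1}\le\sqrt R .
$$

Each of $s,K_1,t$ is at most $x$, and $x\ge256$. Thus $3K't\le3x^3\le2^{x/2}=\sqrt R$, which proves (3.1).

(b) Let $q$ be the largest power of two with $25q^{3q}\le m$, so that $q\log q=\Theta(\log m)$. Take $s=1$, $b=q$, and $v=q^3$. Then

$$
n=t\le q^{3q}\le m/25,\qquad q^{q^2-1}\le K'\le2^{q^3}.
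$$

It follows that $\log K'=\Omega(\log^2m/\log\log m)$ and that $3K't2^n\le2^m$ for large $m$.

(c) Let $\eta$ denote the binary entropy function. Since $\eta(2/D)/\eta(1/D)\to2$ as $D\to\infty$, we can fix an integer $D\ge4$ for which this ratio exceeds $2-\varepsilon$. Take $s=1$, $q=2$, and $v=Db$, with $b$ the largest integer for which $25\binom{Db}{b-1}\le m$. By Stirling's formula, as $m\to\infty$,

$$
\log_2m\sim v\,\eta(1/D),\qquad\log_2K'\sim v\,\eta(2/D).
$$

For large $m$ we therefore have $K'\ge m^{2-\varepsilon}$. As $n=v$, we also have $3K't2^n\le3\cdot8^v\le m^{4/\eta(1/D)}$. Take $C_\varepsilon=4/\eta(1/D)$.

In each case, delete coordinates to obtain a $(K,t)$-decoding system, and let $M^\star$ be given by Theorem 2.6. The tensor has rank at most $N=R(\ell+2)$, so

$$
\operatorname{rank}H_r^\star\le\tfrac{24}{25}\,m(\ell+2)+4^K\le m\ell<L_r .
$$

The middle inequality uses $m\ge25$ and $\ell\ge4^K+48$. This proves (2). Proposition A.2 and the two private poles of each source give (1). Statement (3) holds because $M^\star$ is fixed and $M$ is generic. ∎

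### 3.3. When do fewer sensors suffice?

**Corollary 3.5.** *Fix $I,J,N,m$ and $R\ge2$, and let $K\ge36m^2\ln R$. For generic $M\in\mathbb C^{K\times R}$, statements (1) and (2) of Theorem 2.9 hold for all $A,B,\Xi$ satisfying (P1) and (P3), with no assumption on the coherence.*

*Proof.* Consider a matrix with independent uniform entries $\pm K^{-1/2}$. By Hoeffding's inequality, two given columns have inner product at least $1/(3m)$ in absolute value with probability at most $2\exp(-K/(18m^2))\le2R^{-2}$. By a union bound, the matrices of coherence less than $1/(3m)$ form a nonempty set, which is open in the Euclidean topology.

The set of $M$ for which statement (1) fails is the projection of a set defined by polynomial equations and inequations. By Chevalley's theorem it is constructible. A constructible set is either contained in a proper algebraic subset or dense in the Euclidean topology. Theorem 2.9 rules out the second possibility.

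The proof of statement (2) used only statement (1) and the absence of proportional columns, which is also generic. ∎

For large $m$ and $R$, the range (a) of Theorem 3.2 extends far beyond $36m^2\ln R$. In that part of the range, the generic instances of Theorem 3.2 are uniquely decomposable once $M$ is supplied.

The factor $\ln R$ in Corollary 3.5 cannot be removed.

**Proposition 3.6.** *Let $K,m\ge2$, and let $A,B,\Xi$ satisfy (P1) and (P3). Suppose that every source has a private pole, and that $\Xi$ has at least $(\mathrm em)^{(K-1)/(m-1)}$ columns with pairwise disjoint supports of size $m$. For generic $M$, the tensor has a decomposition with the same mixing matrix in which no rank is larger and at least one is smaller.*

*Proof.* Take $\delta=\lfloor(K-1)/(m-1)\rfloor$. Then

$$
\frac{d_{\delta+1}}{d_\delta}=1+\frac{K-1}{\delta+1}<m .
$$

The binomial theorem gives $d_\delta\,m^{-\delta}(1-1/m)^{K-1}\le1$, and hence $d_\delta\le(\mathrm em)^{(K-1)/(m-1)}$.

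Select $d_\delta$ columns with disjoint supports of size $m$, and let $\mathcal T_0$ be their contribution to $\mathcal T$. Removing them lowers $md_\delta$ of the ranks by one. The corresponding columns of $M\Xi$ are jointly generic, because the supports are disjoint. By Lemma 2.2(1), $\mathcal T_0$ is a restriction of $\mathcal S_\delta$.

By Lemma 2.2(3), $\mathcal T_0$ is then a sum of $d_{\delta+1}<md_\delta$ rank-one tensors whose third factors are distinct columns of $M$, chosen among those whose ranks were lowered. Adding these tensors back gives the required decomposition. The private poles are untouched, so no term vanishes. ∎

Such patterns exist, with any positive number of private poles per source, whenever

$$
K\le1+(m-1)\,\frac{\ln\lfloor R/m\rfloor}{\ln(\mathrm em)} .
$$

For each fixed $m\ge2$, the number of generic sensors needed to cover all patterns is therefore $\Theta(\log R)$ in both settings of Theorem 2.9.

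## 4. Conclusions and future work.

The bound $K\ge2m$ of [14] depends strongly on requiring competitors to have two factors of full column rank. A rank-profile uniqueness theorem for the same instances needs at least $2^{\Omega(m)}\log R$ sensors when $m$ and $R$ are large, even if it only claims generic uniqueness. With a known mixing matrix, or with enough private poles, $O(m^2\log R)$ generic sensors suffice.

We have not proved an upper bound matching Theorem 3.2. In particular, we do not know whether $f(m)\log R$ sensors suffice generically, for some function $f$, when each source has only two private poles. The examples use exponentially many poles in $K$, and their constants have not been optimized. Any better decoding system would improve Theorem 3.2 through Theorem 2.6. Much shorter two-server protocols have recently appeared [1], but we have not determined whether they yield decoding systems over $\mathbb C$.

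## Appendix A. Supporting technical results.

### A.1. Supporting result for Lemma 2.8.

The following lemma is a variant of known scaling theorems [3, 10]. We prove it in the form used above.

**Lemma A.1.** *Let $\mathscr E_1,\dots,\mathscr E_R$ be subspaces of $\mathbb C^d$ such that $\sum_r\dim(\mathscr Z\cap\mathscr E_r)<\sigma\dim\mathscr Z$ for every subspace $\mathscr Z\ne0$. There is an invertible $G$ for which the orthogonal projectors $P_r$ onto $G\mathscr E_r$ satisfy $\sum_rP_r\prec\sigma I$.*

*Proof.* Discard the zero subspaces, and let the columns of $U_r$ form a basis of $\mathscr E_r$. For positive definite $X$, put

$$
\phi(X)=\operatorname{tr}X+\sum_r\log\det(U_r^*XU_r)-\sigma\log\det X .
$$

At a minimizer,

$$
I+\sum_rU_r(U_r^*XU_r)^{-1}U_r^*=\sigma X^{-1}.
$$

Multiplying on both sides by $G=X^{1/2}$ gives $X+\sum_rP_r=\sigma I$, as required. It remains to show that the infimum is attained.

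Take a minimizing sequence

$$
X_j=V_j\operatorname{diag}(\mathrm e^{\lambda_{j,1}},\dots,\mathrm e^{\lambda_{j,d}})V_j^*,\qquad\lambda_{j,1}\ge\dots\ge\lambda_{j,d},
$$

with $V_j$ unitary. After passing to a subsequence, $V_j\to V$. For $0\le i<d$, let $\mathscr Z_i$ be spanned by the last $d-i$ columns of $V$, and put

$$
\epsilon_i=\sigma(d-i)-\sum_r\dim(\mathscr Z_i\cap\mathscr E_r)>0 .
$$

Let $S_r$ index the rows of $V^*U_r$ that are not in the span of the preceding rows. Then

$$
\#(S_r\cap\{i+1,\dots,d\})=\dim(\mathscr Z_i\cap\mathscr E_r).
$$

For large $j$, the minor of $V_j^*U_r$ on the rows $S_r$ is bounded away from zero. The Cauchy–Binet formula gives

$$
\log\det(U_r^*X_jU_r)\ge\sum_{i\in S_r}\lambda_{j,i}-O(1).
$$

Summation by parts now yields

$$
\phi(X_j)\ge\mathrm e^{\lambda_{j,1}}-\epsilon_0\lambda_{j,1}+\sum_{i=1}^{d-1}\epsilon_i(\lambda_{j,i}-\lambda_{j,i+1})-O(1).
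$$

The left side is bounded above, so $\lambda_{j,1}$ and all the gaps are bounded. A subsequence of $X_j$ therefore converges to a positive definite minimizer. ∎

### A.2. Genericity result.

The next statement is a case of [14, Propositions A.7 and A.8].

**Proposition A.2.** *Let $K,R\ge2m$, and fix a sparsity pattern satisfying (P3). A generic pair $(M,\Xi)$ with this pattern satisfies (P2)–(P4).*

*Proof.* Properties (P2) and (P3) are immediate. For (P4), consider $j+1$ columns that meet more than $j$ rows, where $j\le m$. If a proper subset of these columns meets fewer rows than its size, their Kruskal rank is less than $j$, and there is nothing to check.

Otherwise, Hall's theorem matches the columns to distinct rows, so they are generically independent. Since $j+1\le K$, their images under a generic $M$ are independent too. There are only finitely many sets of columns, so all of these conditions hold simultaneously for a generic pair. ∎
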